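# A short proof of the Gourion–Luc convergence theorem for nonconvex multiobjective problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Gourion and Luc proved a convergence theorem for an outer approximation method that generates weakly efficient solutions of a multiobjective problem with a compact feasible set and continuous, strictly positive objectives. We derive their theorem, under the same hypotheses, from one inequality between volumes of boxes. The inequality also bounds the relative error after a given number of iterations.

**Keywords** Nonconvex multiobjective problem · Weakly efficient solution · Outer approximation · Error bound

**AMS Subject Classification** 90C29 · 90C26

## 1 Introduction

For $a,b\in\mathbb R^n$, the notation $a\leqq b$ (resp. $a<b$) means that $a_i\le b_i$ (resp. $a_i<b_i$) for all $i$. We put $\mathbb R^n_+=\{y:y\geqq0\}$ and $[0,b]=\{y:0\leqq y\leqq b\}$. A point $a$ of a set $A\subseteq\mathbb R^n$ is *efficient* if no other point $b\in A$ satisfies $b\geqq a$, and *weakly efficient* if no $b\in A$ satisfies $b>a$. These points form the sets $\operatorname{Max}(A)$ and $\operatorname{WMax}(A)$.

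Our subject is the problem

$$\operatorname{Max}\ f(x)\quad\text{subject to } x\in X,\tag{VP}$$

under the standing hypothesis

**(H)** $X\subseteq\mathbb R^m$ is nonempty and compact, $f:X\to\mathbb R^n$ is continuous, and $f(x)>0$ for all $x\in X$.

We write $\mathrm{WS}(f,X)$ for the set of $x\in X$ with $f(x)\in\operatorname{WMax}(f(X))$, and $\mathrm S(\varphi,X)$ for the set of maximizers of a real function $\varphi$ on $X$.

Gourion and Luc [2] enclose $f(X)$ in decreasing nonconvex polyhedra $A_k$, to which they attach scalarizing functions $g_k$. Their main result [2, Theorem 4.1] says that, under (H), the maximizers of $g_k\circ f$ and their cluster points are weakly efficient, and that every weakly efficient value lies below the value of such a cluster point. Their proof describes how the vertices of $A_k$ are updated, determines the limit of $A_k$ in the open orthant by contradiction, identifies $g_k$ with a supremum over the standard simplex, and then passes to the limit along a subsequence of vertices. The later article [3] also treats convergence of free disposal approximation, and discusses its rate with emphasis on two objectives. We know that article only through its abstract, so we make no comparison with its proofs and claim no priority for the error bound below.

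The same polyhedra and cuts occur in Tuy's polyblock algorithm for scalar monotonic optimization [6]. Its convergence is usually proved by contradiction: infinitely many cuts of a fixed depth cannot fit in a bounded set. Rashwan [5, Theorem 1] gives a recent version of this argument, and uses the tree of vertices to bound the number of iterations of a relaxed algorithm. Box volume has served as a measure of progress before, notably in Eichfelder and Warnow's analysis of a different multiobjective algorithm [1].

The aim of this note is to replace the limit analysis of the polyhedra by a single induction. Each positive point $y\in A_{k+1}$ lies below a vertex $\alpha$ of $A_k$. The volume of $[0,y]$ is at most $t_\alpha$ times that of $[0,\alpha]$, where $t_\alpha$ is the optimal value of the scalar problem solved at $\alpha$. That same scalar problem supplies a solution $x$ with $f(x)\geqq t_\alpha y$. Thus either the volume drops substantially or $y$ is almost dominated. This argument needs no limit of sets or of vertices, and no result is imported from the works cited.

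Section 2 recalls the polyhedra. Section 3 recalls the functions $g_k$ and proves the volume inequality, from which the theorem follows in Sect. 4. Section 5 contains two examples, which play no part in the proof.

## 2 The approximating polyhedra

The construction in this section is that of [2]. For $y\in\mathbb R^n_+$ and $\alpha>0$, let

$$h_\alpha(y)=\min_{1\le i\le n}\frac{y_i}{\alpha_i}.$$

This is the largest $t$ with $y\geqq t\alpha$, a scalarization of Pascoletti–Serafini type [4]. By (H), the problem

$$\max_{x\in X}h_\alpha(f(x))\tag{$P_\alpha$}$$

has a solution, and its optimal value $t_\alpha$ is positive.

Put $A=f(X)$, and let $A^\diamond=(A-\mathbb R^n_+)\cap\mathbb R^n_+$ be its free disposal hull. Define $\alpha^0>0$ by $\alpha^0_i=\max_X f_i$. Starting from $A_1=[0,\alpha^0]$, set

$$W_k=\operatorname{Max}(A_k),\qquad V_k=W_k\setminus A^\diamond,$$

$$A_{k+1}=\{y\in A_k:\ h_\alpha(y)\le t_\alpha\ \text{ for all }\alpha\in V_k\}.$$

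A cut $h_\alpha\le t_\alpha$ turns a box $[0,b]$ into a union of $n$ boxes, the $i$th being obtained by replacing $b_i$ with $\min\{b_i,t_\alpha\alpha_i\}$. By induction, $A_k$ is therefore a finite union of boxes $[0,b]$ with $b>0$. So $W_k$ is a finite set of strictly positive vectors, the recursion is well defined, and every point of $A_k$ lies below a point of $W_k$. By the definition of $t_\alpha$, no cut removes a point of $A$. Hence $A\subseteq A_k$.

## 3 Scalarizing functions and volumes

The scalarizing functions of [2] are defined on $\mathbb R^n_+$ by

$$g_1(y)=\max_{1\le i\le n}\frac{y_i}{\alpha^0_i},\qquad g_{k+1}(y)=\max\Big\{g_k(y),\ \frac{h_\alpha(y)}{t_\alpha}:\ \alpha\in V_k\Big\}.$$

(In [2] the quotient $h_\alpha/t_\alpha$ is written $h_{t_\alpha\alpha}$.) Each $g_k$ is built from positive multiples of the coordinates by finitely many maxima and minima. It is thus continuous and positively homogeneous, and

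$$y<z\ \Longrightarrow\ g_k(y)<g_k(z).\tag{1}$$

Comparing the recursions for $A_k$ and $g_k$ gives

$$A\subseteq A_k=\{y\in\mathbb R^n_+:g_k(y)\le1\}.\tag{2}$$

So $g_k\circ f\le g_{k+1}\circ f\le1$ on $X$, while $g_1\circ f$ attains the value $1$. Consequently

$$S_k:=\mathrm S(g_k\circ f,X)=\{x\in X:g_k(f(x))=1\},\tag{3}$$

and the sets $S_k$ are nonempty, compact and increasing.

**Lemma 3.1** *Assume (H) and let $\alpha\in W_k$. Then $h_\alpha\le t_\alpha$ on $A_{k+1}$, and every solution of $(P_\alpha)$ belongs to $S_{k+1}$.*

*Proof* By (2) and (3), both claims follow from the inequality $h_\alpha\le t_\alpha g_{k+1}$. For $\alpha\in V_k$ it holds by definition. Otherwise $\alpha\in A^\diamond$, so $t_\alpha\ge1$. For $y\in\mathbb R^n_+\setminus\{0\}$, the point $z=y/g_k(y)$ lies in $A_k$. Efficiency of $\alpha$ excludes $z>\alpha$, so $h_\alpha(z)\le1$. Hence $h_\alpha\le g_k\le t_\alpha g_{k+1}$. □

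For $y>0$ define

$$v(y)=y_1y_2\cdots y_n,\qquad r_k(y)=\max_{x\in S_k}\ \min_{1\le i\le n}\frac{f_i(x)}{y_i}.$$

Here $v(y)$ is the volume of $[0,y]$, and $r_k(y)$ is the largest $r$ such that $f(x)\geqq ry$ for some $x\in S_k$. The number $r_k(y)$ is positive, nondecreasing in $k$, and nonincreasing in each coordinate of $y$.

**Lemma 3.2** *Assume (H). For every $k\ge1$ and every $y\in A_k$ with $y>0$,*

$$v(y)\le r_k(y)^{k-1}\,v(\alpha^0).$$

*Proof* For $k=1$ this follows from $y\leqq\alpha^0$. Suppose it holds for $k$, let $0<y\in A_{k+1}$, and choose $\alpha\in W_k$ with $y\leqq\alpha$. The ratios $y_i/\alpha_i$ lie in $(0,1]$, so their product is at most their minimum. With Lemma 3.1 this gives

$$\frac{v(y)}{v(\alpha)}\le h_\alpha(y)\le t_\alpha=r_{k+1}(\alpha).$$

The induction hypothesis at $\alpha$ and the monotonicity of $r$ now yield

$$v(y)\le r_{k+1}(\alpha)\,r_k(\alpha)^{k-1}\,v(\alpha^0)\le r_{k+1}(y)^k\,v(\alpha^0).\qquad\square$$

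## 4 Convergence for problem (VP)

The Kuratowski–Painlevé upper limit $\limsup_{k\to\infty}S_k$ is the set of cluster points of sequences whose $k$th term lies in $S_k$. Assertions (i)–(iii) below are Theorem 4.1 of [2], and (iv) is the quantitative form in which we prove (iii).

**Theorem 4.1** *Let $X$ be nonempty and compact, and let $f$ be continuous with $f(X)\subseteq\operatorname{int}\mathbb R^n_+$. Then:*

(i) $\mathrm S(g_k\circ f,X)=\{x\in X:g_k(f(x))=1\}\subseteq\mathrm{WS}(f,X)$ *for every $k\ge1$;*

(ii) $\limsup_{k\to\infty}\mathrm S(g_k\circ f,X)\subseteq\mathrm{WS}(f,X)$;

(iii) $\operatorname{WMax}(f(X))\subseteq f\big[\limsup_{k\to\infty}\mathrm S(g_k\circ f,X)\big]-\mathbb R^n_+$;

(iv) *for every $y\in f(X)$ and $k\ge1$ there is $x^{k+1}\in\mathrm S(g_{k+1}\circ f,X)$ with*

$$f(x^{k+1})\geqq\Big(\frac{v(y)}{v(\alpha^0)}\Big)^{1/k}\,y.\tag{4}$$

*Proof* The equality in (i) is (3). By (1), a maximizer of $g_k\circ f$ is weakly efficient, which gives the inclusion.

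The complement of $\mathrm{WS}(f,X)$ in $X$ is the union over $x'\in X$ of the relatively open sets $\{x\in X:f(x)<f(x')\}$. So $\mathrm{WS}(f,X)$ is closed, and (ii) follows from (i).

Let $y\in f(X)$. Then $0<y\in A_{k+1}$, and Lemma 3.2 gives $r_{k+1}(y)\ge(v(y)/v(\alpha^0))^{1/k}$. This is (iv).

Finally, the points $x^{k+1}$ have a cluster point $\bar x$ in the compact set $X$, and $\bar x\in\limsup_{k\to\infty}S_k$. The factor in (4) tends to $1$, so $f(\bar x)\geqq y$. As $y\in f(X)$ was arbitrary, (iii) follows. □

We record two consequences, both under (H).

(a) *The limit of the polyhedra.* The last two paragraphs of the proof apply to any $y>0$ in $\bigcap_kA_k$, and show that $y\in A^\diamond$. Thus $\bigcap_kA_k$ and $A^\diamond$ agree on the open orthant. This is [2, Theorem 2.3(v)], on which the original proof of (iii) rests.

(b) *A stopping rule.* Let $0<\epsilon<1$ and $0<\mu\le\min_Xv\circ f$. If $k\ge1$ and

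$$k\ge\frac1\epsilon\,\ln\frac{v(\alpha^0)}{\mu},$$

then the factor in (4) is at least $e^{-\epsilon}\ge1-\epsilon$. So for each $y\in f(X)$ some $x\in S_{k+1}$ satisfies $f(x)\geqq(1-\epsilon)y$. Here $k$ counts iterations, each of which may require many problems $(P_\alpha)$.

## 5 Examples

In both examples $X$ is finite and $f$ is the identity.

### 5.1 A biobjective problem

This example shows that (4) is sharp for $n=2$. Fix $k\ge1$ and $1<s<q$, and let $X$ consist of

$$a=(1,\,sq^k),\qquad b=(q,\,1/q),\qquad y=(q/s,\,1).$$

Put $\beta^j=(q,\,sq^{k+1-j})$. Then $\alpha^0=\beta^1$ and $S_1=\{a,b\}$. For $1\le j\le k$, the only solution of $(P_{\beta^j})$ is $a$, with value $1/q$. Induction gives $A_j=[0,a]\cup[0,\beta^j]$ and $V_j=\{\beta^j\}$ for these $j$. Hence $S_{k+1}=\{a,b\}$, and

$$r_{k+1}(y)=\frac sq,\qquad\Big(\frac{v(y)}{v(\alpha^0)}\Big)^{1/k}=\frac{s^{-2/k}}q.$$

The ratio of these numbers tends to $1$ as $s\downarrow1$. So for no $k$ can the factor in (4) be multiplied by a constant greater than $1$ that is independent of the problem.

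### 5.2 A three-objective problem

Let $X=\{(1,2,1),(2,1,1)\}$ and $\beta^k=(2,2,2^{1-k})$. Then $\alpha^0=\beta^1$ and $t_{\beta^k}=1/2$ for all $k$. Induction gives $A_k=A^\diamond\cup[0,\beta^k]$ and $V_k=\{\beta^k\}$.

Thus the volume of a vertex box can tend to zero, and $t_\alpha$ need not approach $1$ uniformly on $W_k$. In particular, for $\epsilon<1/2$ the test "$t_\alpha\ge1-\epsilon$ for all $\alpha\in W_k$" is never met, contrary to the finite termination asserted in [2, Sect. 4, comment (b)]. Theorem 4.1 does not depend on that assertion, and our stopping rule (b) remains valid here.

## 6 Conclusion

For a compact feasible set and continuous positive objectives, the convergence theorem of Gourion and Luc comes down to the fact that a product of numbers in $(0,1]$ does not exceed the smallest of them. Applying this once per iteration bounds the relative error, and letting the number of iterations grow gives the theorem. As in [2], the scalar problems are assumed to be solved exactly and globally.
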